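\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sx}{\mathbb S}
\newcommand{\ba}{\bar\alpha}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{The minimax error caused by a finite reference database in estimates of individual admixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A genotype at $M$ markers and the allele frequencies of $K$ populations determine a maximum likelihood estimate $\hat q$ of individual admixture. Pfaffelhuber and Rohde showed, for fixed $M$, that a reference database of size $N$ reproduces $\hat q$ up to an asymptotically normal error of order $(NM)^{-1/2}$. We determine how far this extends to large $M$ if any estimator may be used. We fix $K$, sample the populations equally, and bound the entries of $\hat q$ and the observed information from below by small constants. If the harmonic mean frequency of the alleles in the genotype is bounded from below in the same way, the minimax error is of order
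\[
\frac1{\sqrt{NM}}+\frac1{N\log(e+M/N)}+\frac1{N^2}.
\]
So, no estimator keeps the rate $(NM)^{-1/2}$ once $M/N\to\infty$. For large $M/N$, the lower bound persists for genotypes drawn from the admixture model with a fixed fraction of ancestry from an unsampled population. If instead every allele in the genotype has frequency above a small constant, a corrected estimator satisfies the original central limit theorem whenever $\log M=o(N)$, and no estimator does so uniformly if $\log M\ge CN$.
\end{abstract}

\section{Introduction}
Individual admixture (IA) describes a genome by the proportions $q=(q_1,\dots,q_K)$ which it inherits from $K$ populations \citep{Pritchard2000,Alexander2009}. In the supervised setting, $q$ is fitted to the genotype $x$ of a test sample at $M$ markers. If the allele frequencies $p$ were known, one would report the maximum likelihood (ML) estimate $\hat q=\hat q(p,x)$. This vector makes sense even if the sample has ancestors outside of the $K$ populations. In practice, $p$ is only seen through a reference database of $N$ individuals, and the reported proportions differ from $\hat q$.

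\citet{PR2022} quantify this difference. They keep $x$ and $M$ fixed, plug the frequencies from the database into the likelihood, and prove that the maximizer $\hat Q^N$ satisfies
\begin{equation}\label{eq:PR}
\sqrt{4NM}\,(\hat Q^N-\hat q)\Rightarrow\mathcal N(0,\Sigma_x\Gamma_x\Sigma_x),\qquad N\to\infty,
\end{equation}
with explicit matrices $\Sigma_x,\Gamma_x$. They also use this as an approximation when $M$ and $N$ are both large. According to the scaling in \eqref{eq:PR}, additional markers compensate for a small database. However, each marker brings its own unknown frequencies, and a bias need not average out over markers \citep{NS1948}. We ask to what extent any estimator can achieve this compensation.

The answer depends on rare alleles. Throughout, $\hat q$ stays away from the boundary of the simplex and the observed information is bounded from below. Theorem~\ref{T1} gives the minimax error, up to constants, under a bound on the mean reciprocal frequency of the alleles in $x$. Such a bound keeps the covariance in \eqref{eq:PR} bounded. Nevertheless, the scaling in \eqref{eq:PR} is attainable only for $M=O(N)$. Further markers help logarithmically, and the error never falls below the order $N^{-2}$. If all alleles in $x$ have frequency at least $a$, with $a$ small but at least of order $1/N$, the transition moves to $\log M\asymp Na$ (Theorem~\ref{T2}). For fixed $a$, a corrected estimator extends \eqref{eq:PR} to $\log M=o(N)$ (Theorem~\ref{T3}). \citet{PR2022} close by suggesting the study of test samples with ancestry from outside the database. Theorem~\ref{T4} shows that such ancestry is enough to produce the lower bound.

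We recall the related literature. The variance of $\hat q$ for known $p$ was computed by \citet{Pfaff2004}. \citet{Heinzel2025} proves consistency and central limit theorems, the latter with unknown frequencies at finitely many markers and including the boundary. \citet{Dette2026} develop a test for known $p$ and examine finite databases by simulation. We know of no earlier minimax bound for recovering $\hat q$.

Our methods, moment matching and polynomial approximation, come from the estimation of non-smooth functionals \citep{LNS1999,CaiLow2011,Jiao2015,WuYang2016}. The closest work is that of \citet{WuYang2019} on the support size of a distribution. Lemma~\ref{l:mom} is a binomial version of their moment matching, and the exponent in Theorem~\ref{T2} has the same form as theirs as long as $\log M\lesssim N$. \citet{Tian2017} and \citet{Vinayak2019} study how well a population of binomial parameters can be learned from few trials each, and \citet{PW2019} characterize minimax rates for affine functionals by a modulus of continuity. The target $\hat q$ is not affine. It solves an equation whose terms depend on $K$ frequencies and are discontinuous where these vanish. We reduce this equation, uniformly in $q$, to a one-dimensional approximation problem.

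\begin{remark}[Notation]
We write $\Sx$ for the simplex of probability vectors in $\mathbb R^K$ and $\Sx_\eta:=\{q\in\Sx:\min_kq_k\ge\eta\}$. Further, $e_k$ are the unit vectors, $1$ is the vector of ones, $E_K$ is the identity matrix, $|\cdot|$ is the Euclidean norm and $\|Y\|_2:=(\E|Y|^2)^{1/2}$. For $\alpha\in[0,1]^K$, let $\ba:=\frac1K\sum_k\alpha_k$. We set $b_{n,i}(y):=\binom niy^i(1-y)^{n-i}$, and $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. We fix $K\ge2$ and $0<\eta\le1/(2K)$. Unless stated otherwise, positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and $\eta$.
\end{remark}

\section{Model and main results}

\begin{definition}[Recovering the ML-estimate]
Let $p_{kim}$ be the frequency of allele $i\in\{1,\dots,I\}$ at marker $m$ in population $k$, where $I\ge2$. The reference database holds $n=2N/K$ gene copies from each population. It gives frequencies $P$, where $nP_{k\cdot m}\sim\mathrm{Multi}(n,p_{k\cdot m})$ independently for all $k,m$.

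The test genotype $x$ is fixed and consists of $2M$ gene copies. If copy $j$ is allele $i$ at marker $m$, set $\alpha_j:=p_{\cdot im}\in[0,1]^K$ and $\hat\alpha_j:=P_{\cdot im}$. The ML-estimate $\hat q=\hat q(p,x)$ maximizes
\[
\ell(q):=\frac1{2M}\sum_{j=1}^{2M}\log\langle q,\alpha_j\rangle
\]
over $\Sx$. An estimator $\tilde q$ is a possibly randomized function of $(x,P)$. The minimax error over a class $\mathcal C$ of pairs $(p,x)$ is
\[
\mathcal R(\mathcal C):=\inf_{\tilde q}\sup_{(p,x)\in\mathcal C}\|\tilde q-\hat q(p,x)\|_2.
\]
\end{definition}

The following is a quantitative form of the conditions behind \eqref{eq:PR}. The left hand side of \eqref{eq:info} is the observed information at the centre of $\Sx$, so $\lambda$ measures how well the markers separate the populations.

\begin{assumption}\label{A}
We have $\ba_j>0$ for all $j$, $\hat q\in\Sx_\eta$, and
\begin{equation}\label{eq:info}
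\frac1{2M}\sum_j\frac{\langle v,\alpha_j\rangle^2}{\ba_j^2}\ge\lambda|v|^2\qquad\text{whenever }\langle v,1\rangle=0.
\end{equation}
\end{assumption}

\noindent
Among the pairs $(p,x)$ satisfying Assumption~\ref{A} for a given $\lambda>0$, we consider
\[
\mathcal A_H:=\Big\{h(p,x):=\frac1{2M}\sum_j\frac1{\ba_j}\le H\Big\},\qquad
\mathcal B_a:=\Big\{\min_j\ba_j\ge a\Big\}\subseteq\mathcal A_{1/a}.
\]

\begin{remark}[The role of $h$]\label{rem:h}
If $X$ is drawn from the admixture model, then $\E h(p,X)\le KI$ for all $p$ and $q$, since $\langle q,\alpha\rangle\le K\ba$. So, $H$ acts as a number of alleles per marker. It also controls \eqref{eq:PR}. There, $\Sigma_x^{-1}=-\nabla^2\ell(\hat q)$, and $\Gamma_x$ is $4NM$ times the covariance matrix of $Z(\hat q)$, where
\[
Z(q):=\frac1{2M}\sum_j\Big(\frac{E_K}{\langle q,\alpha_j\rangle}-\frac{\alpha_jq^\top}{\langle q,\alpha_j\rangle^2}\Big)(\hat\alpha_j-\alpha_j).
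\]
The $j$th matrix has norm $\lesssim1/\ba_j$ and $\E|\hat\alpha_j-\alpha_j|^2\le K\ba_j/n$, so $\Gamma_x$ has norm $\lesssim h(p,x)$. Since $\langle q,\nabla\ell(q)\rangle=1$, the Lagrange condition reads $\nabla\ell(\hat q)=1$, and hence $\Sigma_x^{-1}\hat q=1$. For $\langle v,1\rangle=0$, the quadratic form of $\Sigma_x^{-1}$ at $v+t\hat q$ is therefore at least $\lambda|v|^2/K^2+t^2$. So, $\Sigma_x$ is bounded for fixed $\lambda$.
\end{remark}

\subsection{Minimax rates and a central limit theorem}

\begin{theorem}[Rare alleles allowed]\label{T1}
For all $n\ge1$, $M\ge2K$, $H\ge4$ and $0<\lambda\le1/(36K)$,
\[
\mathcal R(\mathcal A_H)\asymp\min\bigg\{1,\ \frac1\lambda\bigg(\sqrt{\frac H{nM}}+\frac H{n\min\{n,\log(e+HM/n)\}}\bigg)\bigg\}.
\]
\end{theorem}

\begin{theorem}[Common alleles only]\label{T2}
Let $M\ge2K$, $1/n\le a\le1/(24K)$ and $0<\lambda\le1/(36K)$. Set $\Lambda:=\sqrt{na\min\{n,\,na+\log M\}}$. With $c,C$ depending only on $K,\eta,\lambda$,
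\[
c\Big(\frac1{\sqrt{naM}}+e^{-C\Lambda}\Big)\le\mathcal R(\mathcal B_a)\le C\Big(\frac1{\sqrt{naM}}+e^{-c\Lambda}\Big).
\]
\end{theorem}

\begin{theorem}[Central limit theorem for many markers]\label{T3}
Fix $\lambda,a>0$, and let $n\to\infty$ with $\log M=o(n)$. There is an estimator such that, along every sequence of pairs in $\mathcal B_a$ with $\Sigma_x\Gamma_x\Sigma_x\to V$,
\[
\sqrt{4NM}\,(\tilde q-\hat q)\Rightarrow\mathcal N(0,V).
\]
\end{theorem}

\begin{remark}[Where the scaling in \eqref{eq:PR} ends]
With $s:=HM/n$, the two terms in Theorem~\ref{T1} are $H/n$ times $s^{-1/2}$ and $1/\min\{n,\log(e+s)\}$. The second one dominates as soon as $s\to\infty$.

In Theorem~\ref{T2}, the error is of order $(naM)^{-1/2}$ if $\log M$ is below a small multiple of $na$. If $\log M$ exceeds a large multiple of $na$, it is at least of order $M^{-1/4}$.

The proofs show that every estimator makes an error of the order of these lower bounds with probability at least $1/4$, for some bi-allelic $(p,x)$. Hence, for fixed $a\le1/(24K)$ and $\lambda\le1/(36K)$, the conclusion of Theorem~\ref{T3} fails for all estimators if $\log M$ exceeds a large multiple of $n$.
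\end{remark}

\subsection{Lower bounds via private alleles}\label{S:low}
Let $M\ge2K$ and $\lambda\le1/(36K)$. We use three kinds of markers, each with at most two alleles.

\emph{Background markers} provide the information $\lambda$. Let $\theta:=3\sqrt{K\lambda}\le1/2$. For each $k$, take $M_0:=\lfloor M/(2K)\rfloor\ge M/(4K)$ markers at which allele~1 has frequencies $\frac12(1+\theta e_k)$. If $x$ carries $z_k$ copies of allele~1 at these markers, they contribute
\[
\psi_k(q_k),\qquad\psi_k(y):=\frac{z_k\log(1+\theta y)+(2M_0-z_k)\log(1-\theta y)}{2M},
\]
to $\ell$, up to a constant. For every $z_k$, we have $\lambda\le-\psi_k''\le18\lambda$ on $[0,1]$. We call the background genotype \emph{balanced} if $|\psi_k'(1/K)-\psi_1'(1/K)|\le\lambda/(8K^2)$ for all $k$.

Next, there are $M_1\le M/2$ \emph{active markers}. Up to a constant, they will contribute $f_1(q_1)+f_2(q_2)$ to $\ell$, with concave $f_1,f_2$. All other markers are monomorphic and contribute nothing. Let $J:=[\frac1{2K},\frac3{2K}]$.

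\begin{lemma}[Two scenarios]\label{l:two}
Let $\PP^+,\PP^-$ be distributions of frequencies and genotypes at the active markers. Let $\Omega^\pm$ be events with $\PP^\pm(\Omega^\pm)\ge7/8$, let $\varepsilon>0$, and assume:
\begin{enumerate}
\item[(a)] On $\Omega^\pm$, we have $|f_k'|\le\lambda/(16K)$ and $|f_k''|\le\lambda$ on $J$, for $k=1,2$.
\item[(b)] If $f_k^+$ and $f_k^-$ come from any outcomes in $\Omega^+$ and $\Omega^-$, then $(f_1^+-f_1^-)'\ge\varepsilon$ and $(f_2^+-f_2^-)'\le0$ on $J$.
\item[(c)] The two resulting laws of $(x,P)$ at the active markers have total variation distance at most $1/4$.
\end{enumerate}
Then, for every balanced background genotype, Assumption~\ref{A} holds on $\Omega^\pm$, and every estimator satisfies
\[
\sum_\pm\PP^\pm\Big(\Omega^\pm,\ |\tilde q-\hat q|\ge\frac\varepsilon{54\lambda}\Big)\ge\frac12.
\]
\end{lemma}

\begin{proof}
Since $-\psi_k''\ge\lambda$, the function $\ell$ is $\lambda$-strongly concave on $\Sx$, which gives \eqref{eq:info}. Let $q^0$ be the centre of $\Sx$. By balance and (a), the gradient of $\ell$ along $\Sx$ at $q^0$ has norm at most $\lambda/(4K)$. Therefore,
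\[
0\le\ell(\hat q)-\ell(q^0)\le\frac\lambda{4K}|\hat q-q^0|-\frac\lambda2|\hat q-q^0|^2.
\]
This shows $\hat q\in J^K$, and Assumption~\ref{A} follows.

Take outcomes in $\Omega^+$ and $\Omega^-$, with maximizers $\hat q^\pm$, and set
\[
D^\pm(q):=(\psi_1+f_1^\pm)'(q_1)-(\psi_2+f_2^\pm)'(q_2).
\]
Then $D^\pm(\hat q^\pm)=0$, and (b) gives $D^+(\hat q^-)\ge\varepsilon$. On $J^K$, the function $D^+$ is Lipschitz with constant $19\sqrt2\lambda\le27\lambda$. So, $|\hat q^+-\hat q^-|\ge\varepsilon/(27\lambda)$.

Let $U^\pm$ be the event that $\tilde q$ is closer than $\varepsilon/(54\lambda)$ to some value taken by $\hat q$ on $\Omega^\pm$. These two events are disjoint, so $\PP^+(U^+)+\PP^-(U^-)\le5/4$ by (c). The sum in the claim is at least $7/4-5/4$.
\end{proof}

In the rest of this subsection, $x$ is homozygous for allele~1 at all markers, and allele~1 is fixed at the monomorphic ones. Then the background is balanced, and $\ba_j\ge1/2$ outside of the active markers. Lemma~\ref{l:two} yields a fixed pair $(p,x)$ for which the error is at least $\varepsilon/(54\lambda)$ with probability at least $1/4$.

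\begin{lemma}[The term from the central limit theorem]\label{l:par}
For $H\ge4$, we have $\mathcal R(\mathcal B_{1/H})\gtrsim\min\{1,\lambda^{-1}\sqrt{H/(nM)}\}$.
\end{lemma}

\begin{proof}
Let $M_1:=\lfloor M/2\rfloor\ge M/3$ and $t:=\min\{\frac14\sqrt{H/(nM)},\lambda/(16K)\}$. At all active markers, give allele~1 the frequencies $(1+te_1)/H$ under $\PP^+$ and $(1+te_2)/H$ under $\PP^-$. Then $f_1^+(y)=f_2^-(y)=\frac{M_1}M\log(1+ty)$ and $f_2^+=f_1^-=0$. So, (a) and (b) hold with $\varepsilon=t/6$.

The scenarios differ in $2M_1n\le Mn$ independent Bernoulli variables. For each, the Kullback--Leibler divergence is at most the $\chi^2$-divergence, which is at most $2t^2/H$. The sum is at most $1/8$, and Pinsker's inequality gives (c).
\end{proof}

An allele is \emph{private} to population $k$ if $\alpha=Ae_k$. It contributes $\log q_k+\log A$ to the log-likelihood, so its effect on $\hat q$ does not depend on $A$. Its chance to appear in the database does depend on $A$. The next lemma uses this to hide an excess of alleles private to one population.

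\begin{lemma}[Matching moments]\label{l:mom}
Let $1\le L\le2n$ be an integer, $\Delta:=L/(12n)$ and $0<\delta\le\Delta/4$. There is a random pair $(A,\sigma)\in[\delta,\Delta]\times\{-1,1\}$ with
\[
\rho:=\E\sigma\ge e^{-11\sqrt{nL\delta}},\qquad\E[\sigma A^r]=0\quad(r=1,\dots,L).
\]
Moreover, $\tau:=\sum_{i=1}^n\big(|\E[\sigma b_{n,i}(A)]|+|\E[\sigma Ab_{n,i}(A)]|\big)$ is at most $2^{2-L}$, and $\tau=0$ if $L>n$.
\end{lemma}

\begin{proof}
Let $Q_0(y):=\mathsf T_L\big(\frac{\Delta+\delta-2y}{\Delta-\delta}\big)$, and let $\delta=y_0<\dots<y_L=\Delta$ be the points with $Q_0(y_i)=(-1)^i$. By Lagrange interpolation, $Q(0)=\sum_i\omega_iQ(y_i)$ for all polynomials of degree at most $L$. Here, $\omega_i=\prod_{l\ne i}y_l/(y_l-y_i)$ has sign $(-1)^i$. With $z:=\sqrt{\delta/\Delta}\le1/2$, we get
\[
\sum_i|\omega_i|=Q_0(0)\le\Big(\frac{1+z}{1-z}\Big)^L\le e^{3Lz}\le e^{11\sqrt{nL\delta}}.
\]
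Let $(A,\sigma)=(y_i,(-1)^i)$ with probability $|\omega_i|/Q_0(0)$. Then $\E[\sigma Q(A)]=Q(0)/Q_0(0)$, which gives the first claims.

Finally, $b_{n,i}(A)=\sum_{r=i}^n(-1)^{r-i}\binom nr\binom riA^r$, and terms with $1\le r<L$ do not contribute to $\tau$. Hence $\tau\le2\sum_{L\le r\le n}\binom nr(2\Delta)^r$, where $\binom nr(2\Delta)^r\le(eL/(6r))^r\le2^{-r}$.
\end{proof}

\begin{lemma}[Private alleles]\label{l:priv}
Attach independent copies of a pair $(A,\sigma)\in(0,1]\times\{-1,1\}$ with $\rho=\E\sigma>0$ to the active markers. Under $\PP^+$, give allele~1 the frequencies $Ae_1$ if $\sigma=1$ and $Ae_2$ otherwise. Under $\PP^-$, exchange $e_1$ and $e_2$. If
\[
32/\rho^2\le M_1\le\lambda M/(32K^2),
\]
then (a) and (b) hold with $\varepsilon=M_1\rho/(2M)$. The distance in (c) is at most $M_1\sum_{i\ge1}|\E[\sigma b_{n,i}(A)]|$.
\end{lemma}

\begin{proof}
If $m_k$ of the alleles are private to population $k$, then $f_k(y)=\frac{m_k}M\log y$, which gives (a). Let $\Omega^\pm$ be the event that the signs sum to at least $M_1\rho/2$. By Chebyshev's inequality, it fails with probability at most $4/(M_1\rho^2)\le1/8$. On these events, $m_1^+-m_1^-=m_2^--m_2^+\ge M_1\rho/2$, which gives (b).

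At one marker, the counts of allele~1 in the database are $0$, $ie_1$ or $ie_2$ with $i\ge1$. The first outcome has the same probability in both scenarios. For the others, the probabilities differ by $\pm\E[\sigma b_{n,i}(A)]$. It remains to use that the total variation distance is subadditive over independent markers.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{T1}]
With $s=HM/n$, set
\[
L:=\min\{2n,\lceil\log_2(e+s)\rceil\},\quad\kappa:=\min\Big\{\lambda,\frac H{nL}\Big\},\quad M_1:=\Big\lfloor\frac{\kappa M}{96K^2}\Big\rfloor.
\]
By Lemma~\ref{l:par}, it remains to show $\mathcal R(\mathcal A_H)\gtrsim\kappa/\lambda$. If $M_1<800$, then $\kappa\lesssim1/M$. Together with $\kappa\le H/n$, this gives $\kappa\lesssim\sqrt{H/(nM)}$, and Lemma~\ref{l:par} suffices.

If $M_1\ge800$, use Lemma~\ref{l:mom} with $\delta:=1/(48nL)$, so that $\rho\ge1/5$, and insert this pair into Lemma~\ref{l:priv}. We have $M_1\le s/16$ and $\tau\le4/s$, so (c) holds. Also,
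\[
h(p,x)\le2+\frac{M_1K}{M\delta}\le2+\frac H2\le H.
\]
Lemma~\ref{l:two} applies with $\varepsilon\gtrsim\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{T2}]
Lemma~\ref{l:par} gives the term $(naM)^{-1/2}$. Let $C_0=C_0(K,\lambda)\ge48K$ be large. If $\log M<C_0na$, this term is at least $e^{-C_0na}\ge e^{-C_0\Lambda}$, and we are done.

Otherwise, set $L:=\min\{2n,\lceil\log_2M\rceil\}$, $\delta:=Ka\le L/(48n)$ and $M_1:=\lfloor\lambda M/(32K^2)\rfloor$. Lemma~\ref{l:mom} gives $M_1\tau\le1/4$ and $\rho\ge\exp(-11\sqrt{2K}\Lambda)$. Moreover, $\Lambda^2\le2(\log M)^2/C_0$ and $M\ge e^{C_0}$. For large $C_0$, we thus have $\rho^2\ge M^{-1/2}$ and $M_1\rho^2\ge32$. All alleles in $x$ have $\ba_j\ge a$. Lemmas~\ref{l:priv} and~\ref{l:two} give $\mathcal R(\mathcal B_a)\gtrsim\rho$.
\end{proof}

\subsection{A corrected estimator}
We will estimate $\nabla\ell$ by a polynomial map $\hat S$, and define $\tilde q$ as a minimizer of $|\hat S(q)-1|$ over $\Sx_{\eta/2}$. All suprema in this subsection are taken over $\Sx_{\eta/2}$.

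\begin{lemma}[Stability]\label{l:stab}
Under Assumption~\ref{A}, $|\tilde q-\hat q|\le2K^2\lambda^{-1}\sup|\hat S-\nabla\ell|$.
\end{lemma}

\begin{proof}
By \eqref{eq:info} and $\langle q,\alpha\rangle\le K\ba$, the function $\ell$ is $\lambda/K^2$-strongly concave. Hence $\lambda K^{-2}|\tilde q-\hat q|\le|\nabla\ell(\tilde q)-1|$. Now use $|\hat S(\tilde q)-1|\le|\hat S(\hat q)-1|\le\sup|\hat S-\nabla\ell|$.
\end{proof}

First, we separate $q$ from the frequencies. Let $u:=\alpha/(K\ba)\in\Sx$. For a multi-index $\beta\in\mathbb N_0^K$ of size $d:=\sum_k\beta_k\ge1$, set
\[
w_\beta(\alpha):=\binom d\beta u^\beta,\qquad g_\beta(q):=-\frac1d\nabla_q(1-q)^\beta.
\]
The geometric series gives
\begin{equation}\label{eq:series}
\frac\alpha{\langle q,\alpha\rangle}=\sum_{d\ge1}u\,\langle1-q,u\rangle^{d-1}=\sum_\beta w_\beta(\alpha)g_\beta(q).
\end{equation}
So, $\nabla\ell=\sum_\beta\mu_\beta g_\beta$ with $\mu_\beta:=\frac1{2M}\sum_jw_\beta(\alpha_j)$. There are at most $(d+1)^K$ indices of size $d$, and $\sup|g_\beta|\le(1-\eta/2)^{d-1}$. Therefore, any random coefficients $\xi_\beta$ satisfy
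\begin{equation}\label{eq:sup}
\Big\|\sup\Big|\sum_\beta\xi_\beta g_\beta\Big|\,\Big\|_2\lesssim\sum_{d\ge1}e^{-cd}\max_{\beta\text{ of size }d}\|\xi_\beta\|_2.
\end{equation}
The same bound holds for the Lipschitz constant of the sum, since that of $g_\beta$ is $\lesssim d(1-\eta/2)^d$.

Next, we estimate $w_\beta(\alpha)$. Independently at each marker, put the reference copies of each population in random order. For $t=1,\dots,n$, choose a population uniformly at random and draw its $t$th copy. Fix a gene copy of the test sample, with frequencies $\alpha$, and call a draw at its marker a \emph{hit} if it shows the same allele. Hits occur independently with probability $\ba$. Given their positions, their populations are independent with distribution $u$. Let $T$ be the number of hits.

For $T\ge d$, let $W_\beta$ be the fraction of $d$-subsets of the hits whose population counts equal $\beta$. Otherwise, let $W_\beta:=0$. Given the positions, and if $T\ge d$, this is a $U$-statistic with mean $w_\beta$ and variance at most $d/(4T)$ \citep{Hoeffding1948}. A \emph{weight} is a function $G_d$ of the positions which vanishes for $T<d$. Since $\E[1/(T+1)]\le1/(n\ba)$, conditioning on the positions gives
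\begin{equation}\label{eq:GW}
\E[G_dW_\beta]=w_\beta\E G_d,\qquad\E(G_dW_\beta-w_\beta)^2\le\frac{d\max G_d^2}{n\ba}+\E(G_d-1)^2.
\end{equation}
Given weights, we set $\hat\mu_\beta:=\frac1{2M}\sum_jG_{d,j}W_{\beta,j}$ and $\hat S:=\sum_\beta\hat\mu_\beta g_\beta$. The last sum is finite, since $\hat\mu_\beta=0$ for $d>n$. Markers are independent and carry two test copies each, so
\begin{equation}\label{eq:mu}
\|\hat\mu_\beta-\mu_\beta\|_2\le\frac1{2M}\sum_j|1-\E G_{d,j}|+\Big(\frac1{2M^2}\sum_j\E\big(G_{d,j}W_{\beta,j}-w_\beta(\alpha_j)\big)^2\Big)^{1/2}.
\end{equation}
For the \emph{simple weights} $G_d=1_{\{T\ge d\}}$, the inequality $\PP(T<d)\le d\,\E[1/(T+1)]$ and Chernoff's bound give
\begin{equation}\label{eq:simple}
\E(G_dW_\beta-w_\beta)^2\le\frac{2d}{n\ba},\qquad1-\E G_d\le e^{-n\ba/8}\quad\text{if }d\le n\ba/2.
\end{equation}
The following weights trade variance for a smaller bias.

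\begin{lemma}[Weights]\label{l:w}
For real $L\in[1,n]$ and integers $B\ge2d$, there is a weight $G_d$ such that, for all $\alpha\ne0$ and all $\beta$ of size $d$,
\[
|1-\E G_d|\le\min\Big\{1,\Big(\frac{16B^2}{nL\ba}\Big)^{B/2}\Big\},\qquad\E(G_dW_\beta-w_\beta)^2\lesssim\frac{B^2e^{6L}}{n\ba}.
\]
\end{lemma}

\begin{proof}
If $B>n$, take $G_d=0$. Otherwise, let $l:=\max\{1,\lfloor L/B\rfloor\}$, so that $L/(2B)\le l\le L$, $B(l-1)\le L$ and $Bl\le n$. Form $B$ disjoint groups of draws, each consisting of $l$ blocks of length $\nu:=\lfloor n/(Bl)\rfloor\ge n/(2Bl)$. A block has no hit with probability $z:=(1-\ba)^\nu$, and $z/(1-z)\le1/(\nu\ba)$.

Consider the polynomial, built from Fej\'er's kernel,
\[
R(z):=z\,\frac{1-\mathsf T_l(2z-1)}{2l^2(1-z)}=\frac z{l^2}\sum_{|r|<l}(l-|r|)\mathsf T_{|r|}(2z-1)=:\sum_{r=1}^lc_rz^r.
\]
It satisfies $R(1)=1$, $0\le R\le1$ on $[0,1]$, and
\[
R(z)\le\frac z{l^2(1-z)}\le\frac{4B^2}{nL\ba}.
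\]
The coefficients of $\mathsf T_r(2z-1)$ alternate in sign, so their absolute values sum to $\mathsf T_r(3)\le6^r$. Hence $\sum_r|c_r|\le6^{l-1}$.

For group $i$, let $R_i:=\sum_rc_r1_{\{\text{its first $r$ blocks have no hit}\}}$. These variables are independent with mean $R(z)$. We have $R_i=1$ if the group has no hit, and $R_i=0$ if its first block has one. Also, $|R_i|+|1-R_i|\le13^{l-1}$; for $l=1$, note that $R_i\in\{0,1\}$. Define
\[
G_d:=\sum_{S\subseteq\{1,\dots,B\},\ |S|\ge d}\ \prod_{i\in S}(1-R_i)\prod_{i\notin S}R_i.
\]
If $T<d$, every such $S$ contains a group without a hit, so $G_d$ is a weight. By independence,
\[
1-\E G_d=\PP\big(\Bin(B,R(z))>B-d\big)\le2^BR(z)^{B/2},
\]
which is the first claim.

Next, $|G_d|\le13^{B(l-1)}\le13^L$. If all first blocks have a hit, then $G_d=1$, so $\PP(G_d\ne1)\le Bz\le2B^2L/(n\ba)$. The second claim follows from \eqref{eq:GW} and $L13^{2L}\le e^{6L}$.
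\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T1}]
Use Lemma~\ref{l:w} with $B=2d$. Since $\min\{1,t^d\}\le t$, we have $|1-\E G_d|\le64d^2/(nL\ba)$. Under Assumption~\ref{A}, Lemma~\ref{l:stab}, \eqref{eq:sup} and \eqref{eq:mu} give
\begin{equation}\label{eq:inst}
\|\tilde q-\hat q\|_2\lesssim\frac1\lambda\Big(\frac{h(p,x)}{nL}+e^{3L}\sqrt{\frac{h(p,x)}{nM}}\Big).
\end{equation}
Choose $L:=\min\{n,1+\frac1{12}\log(1+s)\}$ with $s=HM/n$, so that $e^{3L}\lesssim(1+s)^{1/4}$. The first term has the claimed order. The second one is $\lesssim\sqrt{H/(nM)}$ if $s\le1$, and $\lesssim\frac Hns^{-1/4}\lesssim H/(nL)$ if $s>1$. Finally, $|\tilde q-\hat q|\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T2}]
We again combine Lemma~\ref{l:stab}, \eqref{eq:sup} and \eqref{eq:mu}. If $\log M\le na$, take the simple weights and split the sum in \eqref{eq:sup} at $d=na/2$. By \eqref{eq:simple}, $\lambda\|\tilde q-\hat q\|_2\lesssim(naM)^{-1/2}+e^{-cna}$. This suffices since $\Lambda\le\sqrt2na$.

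If $\log M>na$, use Lemma~\ref{l:w} with
\[
L:=\min\{n,1+\tfrac1{12}\log M\},\qquad B_0:=\lfloor\sqrt{nLa}/8\rfloor,\qquad B:=\max\{B_0,2d\}.
\]
Then $|1-\E G_d|$ is at most $2^{-B_0}$ for $2d\le B_0$, and at most $1$ in any case. Hence
\[
\lambda\|\tilde q-\hat q\|_2\lesssim e^{-cB_0}+\frac{(B_0+1)M^{1/4}}{\sqrt{naM}}\lesssim e^{-cB_0}+M^{-1/8}.
\]
The claim follows from $\sqrt{nLa}\asymp\Lambda\le\sqrt2\log M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Here, constants may also depend on $\lambda$ and $a$. Let $\varepsilon_n:=(nM)^{-1/2}$ and $n':=\lceil\sqrt{n\log(nM)}\rceil$. Then $n'=o(n)$, and $e^{-cn'}=o(\varepsilon_n)$ for every $c>0$. Construct $\hat\mu_\beta$ from the first $n'$ draws with the simple weights. Then replace it by its conditional expectation given $P$, and define $\hat S$ and $\tilde q$ as before.

Fix a test copy, and consider the independent indicators that the reference copies show its allele. In these, $\E[G_dW_\beta\mid P]$ is a $K$-sample $U$-statistic of degree $n'$ in each sample. Its kernel has variance $O(d/n')$ by \eqref{eq:simple}. Its mean is $F_\beta(\alpha):=w_\beta(\alpha)\phi_d(\ba)$, where $\phi_d(y):=\PP(\Bin(n',y)\ge d)$. In the Hoeffding decomposition, passing from the kernel to the $U$-statistic multiplies the variance of the part of order $(r_1,\dots,r_K)$ by $\prod_k\binom{n'}{r_k}/\binom n{r_k}\le(n'/n)^{r_1+\dots+r_K}$. For Bernoulli variables, the linear part is given by the gradient of the mean. Thus,
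\[
\E[G_dW_\beta\mid P]=F_\beta(\alpha)+\langle\nabla F_\beta(\alpha),\hat\alpha-\alpha\rangle+Y_\beta,
\]
where $Y_\beta$ is centred with variance $O(dn'/n^2)$.

We have $|\nabla w_\beta|=O(d)$ and $\phi_d'(y)=d\,b_{n',d}(y)/y$. So, $1-\phi_d(\ba)$ and $\phi_d'(\ba)/d$ are $O(e^{-n'a/8})$ for $d\le n'a/2$, and $O(1)$ for all $d$. With $Z_\beta:=\frac1{2M}\sum_j\langle\nabla w_\beta(\alpha_j),\hat\alpha_j-\alpha_j\rangle$, we obtain $\|Z_\beta\|_2=O(d\varepsilon_n)$ and
\[
\|\hat\mu_\beta-\mu_\beta-Z_\beta\|_2=O\Big(d\big(\varepsilon_n\sqrt{n'/n}+e^{-n'a/8}+1_{\{d>n'a/2\}}\big)\Big).
\]
Differentiating \eqref{eq:series} in $\alpha$ shows $Z=\sum_\beta Z_\beta g_\beta$. By \eqref{eq:sup}, both $\sup|Z|$ and the Lipschitz constant of $Z$ are $O_P(\varepsilon_n)$, and $\sup|\hat S-\nabla\ell-Z|=o_P(\varepsilon_n)$. In particular, $\tilde q-\hat q=O_P(\varepsilon_n)$ by Lemma~\ref{l:stab}.

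Let $q^*:=\hat q+\Sigma_xZ(\hat q)$. By Remark~\ref{rem:h}, $\Sigma_x$ is bounded and $\langle1,\Sigma_xZ(\hat q)\rangle=\langle\hat q,Z(\hat q)\rangle=0$. So, $q^*\in\Sx_{\eta/2}$ with probability tending to one. The third derivatives of $\ell$ are bounded on $\Sx_{\eta/2}$, which gives
\[
\hat S(q)-1=-\Sigma_x^{-1}(q-q^*)+o_P(\varepsilon_n)\qquad\text{for }q\in\{\tilde q,q^*\}.
\]
Since $|\hat S(\tilde q)-1|\le|\hat S(q^*)-1|=o_P(\varepsilon_n)$, we get $\tilde q-\hat q=\Sigma_xZ(\hat q)+o_P(\varepsilon_n)$. Finally, $Z(\hat q)/\varepsilon_n$ is a sum of $KnM$ independent centred vectors of norm $O(\varepsilon_n)$, so Lindeberg's theorem applies.
\end{proof}

\section{Applications}

\subsection{An explicit example}
The following example shows the scale $n^{-2}$ without any approximation. Let $K=2$, and for $j=1,\dots,4n-1$ set
\[
A_j:=\sin^2\frac{j\pi}{4n}\ge\frac1{4n^2},\qquad\omega_j:=\frac{\sin^2(j\pi/4)}{3n^2A_j}.
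\]
At each marker, choose $j$ with probability $\omega_j$. The test sample is homozygous for an allele of frequency $A_j$, which is private to population~1 if $j$ is odd and to population~2 otherwise. Then $\hat q\to(2/3,1/3)$ as $M\to\infty$. Exchanging the populations gives $(1/3,2/3)$, but leaves the law of the data unchanged for every $M$.

Indeed, $F(\sin^2\varphi):=\sin^2(n\varphi)/(n\sin\varphi)^2=n^{-2}\sum_{|r|<n}(n-|r|)\cos(2r\varphi)$ defines a polynomial of degree $n-1$ with $F(0)=1$ and $F(A_j)=3\omega_j$. Let $A_0:=0$. Summing over roots of unity gives
\[
\sum_{j=0}^{4n-1}F(A_j)=4,\qquad\sum_{j=0}^{4n-1}(-1)^jF(A_j)Q(A_j)=0\quad\text{if }\deg Q\le n.
\]
So, the $\omega_j$ sum to one. The choice $Q=1$ shows that $j$ is odd with probability $2/3$, and the choices $Q=b_{n,i}$, $i\ge1$, show that the two laws agree.

\subsection{Ancestry from an unsampled population}
The genotypes used so far were chosen to be difficult. We now draw the genotype from the admixture model with an additional population~$0$, which is missing from the database. With $\bar p_{im}:=\frac1K\sum_{k=1}^Kp_{kim}$, let
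\begin{equation}\label{eq:ghost}
X_{\cdot m}\sim\mathrm{Multi}\big(2,(1-\gamma)\bar p_{\cdot m}+\gamma p_{0\cdot m}\big),\qquad p_{0im}\le2\bar p_{im},
\end{equation}
independently across markers and of $P$. In particular, population~$0$ has no alleles of its own.

\begin{theorem}[Misspecification]\label{T4}
Let $M\ge2K$, $0<\lambda\le1/(36K)$, $0<\gamma\le1$ and
\[
\kappa:=\min\Big\{\lambda,\frac1{n\min\{n,\log(e+M/n)\}}\Big\}.
\]
If $\gamma^2\kappa M\ge C$, then for every estimator there are bi-allelic $p,p_0$ as in \eqref{eq:ghost} such that, with probability at least $1/5$, the pair $(p,X)$ satisfies Assumption~\ref{A} and
\[
|\tilde q-\hat q(p,X)|\ge c\,\gamma\kappa/\lambda.
\]
\end{theorem}

\begin{remark}
For fixed $\gamma$ and $\lambda$, the condition holds as soon as $M/n$ is large. The bound is sharp up to the factor $\gamma$. Indeed, \eqref{eq:ghost} implies $\E h(p,X)\le4$ for bi-allelic markers, and $\kappa M\ge1$ implies $M\ge n$. By \eqref{eq:inst}, the estimator for $H=4$ then has expected error $\lesssim\kappa/\lambda$ on the event that Assumption~\ref{A} holds.
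\end{remark}

\begin{proof}[Proof of Theorem~\ref{T4}]
We use the three kinds of markers from Section~\ref{S:low}, with $M_1:=\lfloor M/2\rfloor$, and with $p_0=\bar p$ outside of the active markers. Then $\psi_k'(1/K)$ is centred with variance $\lesssim\lambda/M$. Since $\lambda M\ge C$, the background is balanced with probability at least $4/5$. It is independent of the active markers. So, it suffices to verify the conditions of Lemma~\ref{l:two} with $\varepsilon\gtrsim\gamma\kappa$. One of the two scenarios then gives the event in the theorem probability at least $1/5$, and so does some fixed $(p,p_0)$.

Take $(A,\sigma)$ from Lemma~\ref{l:mom} with $L:=\min\{2n,\lceil\log_2(e+M/n)\rceil\}$ and $\delta:=1/(48nL)$. Then $A\le1/6$, $\rho\ge1/5$ and $\tau\le4n/M$. Let $\zeta:=c_0\kappa$, where $c_0$ is a small constant; in particular, $\zeta\le\delta$.

At each active marker, independently draw $(A,\sigma)$. With probability $1-\zeta/A$, allele~1 is absent from all populations. Otherwise, choose a label $k\in\{1,2\}$ uniformly. Give allele~1 the frequencies $Ae_k$ in the reference populations, and the frequency $(1\pm\chi_k\sigma)A/K$ in population~$0$ under $\PP^\pm$, where $\chi_1:=1$ and $\chi_2:=-1$. The test sample then has $X\sim\Bin(2,(1\pm\gamma\chi_k\sigma)A/K)$ copies of allele~1. Summing over the markers with label $k$, we have
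\[
f_k(y)=\frac1{2M}\sum\big(X\log y+(2-X)\log(1-Ay)\big),\qquad f_k'(y)=\frac1{2M}\sum\frac{X-2Ay}{y(1-Ay)}.
\]

\emph{Condition (a).} On $J$, we have $|f_k'|+|f_k''|\lesssim\frac1M\sum(X+A)$, and the right hand side has mean $\lesssim\zeta\le c_0\lambda$. For small $c_0$, Markov's inequality shows that the bounds in (a) hold with probability at least $15/16$.

\emph{Condition (b).} From $\E[\sigma A]=0$ and $A\le1/6$, we get $\E[\sigma/(1-Ay)]\ge\rho-1/30\ge1/6$. Hence, for $y\in J$,
\[
\chi_k\big(\E^+f_k'(y)-\E^-f_k'(y)\big)=\frac{M_1\gamma\zeta}{MKy}\,\E\frac\sigma{1-Ay}\ge\frac{\gamma\zeta}{27}.
\]
Write each term of $f_k'$ as $\sum_{r\ge0}(XA^ry^{r-1}-2A^{r+1}y^r)$. Multiplied by the indicator that the marker has label $k$, both $XA^r$ and $A^{r+1}$ have second moment $\lesssim36^{-r}\zeta$. Using independence of the markers and summing over $r$, we find
\[
\E^\pm\sup_J|f_k'-\E^\pm f_k'|\lesssim\sqrt{\zeta/M}.
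\]
If $C$ is large, given $c_0$, both suprema ($k=1,2$) are at most $\gamma\zeta/108$ with probability at least $15/16$. Let $\Omega^\pm$ be the intersection of this event and the one from (a). Then (b) holds with $\varepsilon=\gamma\zeta/54$.

\emph{Condition (c).} At one marker, consider the event that the label is $k$, that $X=z$, and that the database has counts $ie_k$. Since $b_{2,z}$ is quadratic, its probabilities in the two scenarios differ by
\[
\frac{\gamma\zeta\chi_k}K\,\E\big[\sigma\,b_{2,z}'(A/K)\,b_{n,i}(A)\big].
\]
For $i=0$, the label is not observed and the terms for $k=1,2$ cancel. Since $b_{2,z}'$ is affine, the remaining terms sum to $\lesssim\zeta\tau$ in absolute value. The total distance is therefore $\lesssim M\zeta\tau\le4c_0$, and (c) holds for small $c_0$.
\end{proof}

\subsection{Comparison to the plug-in estimator}
The estimator $\hat Q^N$ from \eqref{eq:PR} is undefined if an allele in $x$ is absent from the database. We omit such gene copies from the likelihood, and break ties by any rule depending only on the set of maximizers.

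\begin{proposition}\label{P:plug}
Under the conditions of Theorem~\ref{T1},
\[
\sup_{\mathcal A_H}\|\hat Q^N-\hat q\|_2\gtrsim\min\{1,H/(\lambda n)\}.
\]
\end{proposition}

\begin{proof}
Let $\kappa:=\min\{\lambda,H/n\}$ and $M_1:=\lfloor\kappa M/(96K^2)\rfloor$. As in the proof of Theorem~\ref{T1}, Lemma~\ref{l:par} covers the case $M_1<800$. Otherwise, use Lemma~\ref{l:priv} with $\PP(\sigma=1)=2/3$. Choose $A$ such that $(1-A)^n=3/4$ if $\sigma=1$, and $(1-A)^n=1/2$ if $\sigma=-1$. Then $\rho=1/3$ and $A\ge1/(4n)$, so $h(p,x)\le2+4KnM_1/M\le H$.

At an active marker, $\hat Q^N$ only uses in which population, if any, the allele was seen. Each of the populations 1 and 2 has probability $1/6$ for this, in both scenarios. So, $\hat Q^N$ has the same law under $\PP^+$ and $\PP^-$. This replaces (c) in the proof of Lemma~\ref{l:two}, which applies with $\varepsilon\gtrsim\kappa$.
\end{proof}

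\section{Discussion}
The covariance in \eqref{eq:PR} describes fluctuations which average out over markers. On $\mathcal A_H$, it is bounded for fixed $H$ and $\lambda$, and yet it misses the dominant part of the worst-case error when $M\gg N$. This does not contradict the theorem of \citet{PR2022}, in which $M$ is fixed. It does show that no bias correction can make error bars of width $(NM)^{-1/2}$ for $\hat q$ valid uniformly in this range.

Corrections still help. If $H/n\le\lambda$ and $HM\ge n$, Proposition~\ref{P:plug} shows that the plug-in estimator loses at least a factor of order $\min\{n,\log(e+HM/n)\}$. With unlimited markers, a small error $\varepsilon$ is attainable with $n\asymp\sqrt{H/(\lambda\varepsilon)}$, whereas the plug-in estimator needs $n\gtrsim H/(\lambda\varepsilon)$. For the choice of markers, Theorem~\ref{T2} suggests a simple rule: every allele of the test sample should be expected to occur in the database at least a large multiple of $\log M$ times.

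Our lower bounds concern the ML-estimate. Summaries built from polynomials of low degree in $p$, such as the $f$-statistics of \citet{Patterson2012}, are not subject to them, because these polynomials have unbiased estimators. We also make no claim that the bounds hold when the admixture model is known to be correct, which is the case $\gamma=0$ in \eqref{eq:ghost}.

Several questions remain open. We have not determined the optimal dependence on $K$, $\eta$ or $\gamma$, nor the constant in the threshold $\log M\asymp Na$. Estimates on the boundary of $\Sx$ and linked markers are not covered. Finally, our estimator was designed for the proofs, and we have not tested it on data.

\end{document}
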